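# BEATING A SINGLE THRESHOLD IN PUBLIC WAIT TIME REPORTING IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restaurant commits to a public report of its wait time, in order to attract as large a fraction as possible of $N$ customers. We assume only that each customer's utility is nonincreasing in the wait. Reporting whether the wait is below one threshold is known to be within an additive $1/e$, and a factor $H_N\le 1+\ln N$, of optimal. We prove that no polynomial-time algorithm has a better additive guarantee unless P = NP. Under the randomized Exponential Time Hypothesis, none achieves a factor $o(\log N)$. Both results hold when the prior is the stationary law of a finite M/M/1 queue with any fixed rational load $\rho>1$. They use utilities that cross and may be exponentially large. For $\rho\le1$ we give a polynomial-time approximation scheme. We also show that the worst-case loss from reporting intervals is exactly $1/e$, or a factor $H_N$, even for non-crossing customers.

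## 1. Introduction

Apps that display restaurant wait times usually show a range. Compton and Wang [5] ask whether this is what a restaurant should want. For one customer it is, since a single threshold is optimal. For several customers, intervals can fail. They therefore assume that utilities do not cross, show that $N+1$ signals then suffice, and solve the linear case by linear programming.

This leaves two questions. How much can intervals lose? And if we know only that customers dislike waiting, can an algorithm recover the loss?

### 1.1. An Illustrative Example.

Suppose the wait is 5, 10 or 60 minutes, with probabilities $0.05$, $0.05$ and $0.9$. Ann comes if she has at least a 10% chance of being seated within ten minutes. Bob wants the same chance of being seated within five.

Saying nothing brings Ann always and Bob never. Reporting whether the wait is in the better half of its distribution brings both of them half the time. Either way, the expected attendance is $1/2$.

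A better scheme sends one signal when the wait is 5, sends another when it is 10, and tosses a fair coin between them when it is 60. Now Ann always comes, Bob comes half the time, and attendance is $3/4$. Each rare short wait is a resource, and the restaurant gains by spending different resources on different signals. We will show that finding such an allocation is intractable.

### 1.2. Results.

Two benchmarks are easy to compute. One is $\mathrm{THR}$, the attendance secured by the "short wait" signal of the best threshold. The other is $\mathrm{PRIV}$, the attendance achievable with a private signal for each customer. The public optimum $\mathrm{OPT}$ lies between them. Both benchmarks depend only on the distribution of one number per customer, which we call patience.

Our main result (Theorem 6.2) says that this sandwich cannot be narrowed in polynomial time. For *every* fixed finite rational distribution of patience with $\mathrm{PRIV}-\mathrm{THR}>2\varepsilon$, it is NP-hard to distinguish

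$$\mathrm{OPT}\ge \mathrm{PRIV}-\varepsilon\qquad\text{from}\qquad \mathrm{OPT}\le \mathrm{THR}+\varepsilon .$$

So if P $\ne$ NP, the best additive guarantee is exactly $1/e$ (Corollary 6.3). Under randomized ETH, the best ratio is $\Theta(\log N)$ (Theorem 7.2).

These results need priors under which the shortest wait is very rare. If its probability is at least inverse polynomial, there is an approximation scheme (Theorem 8.2). Finally, Theorem 5.1 finds the exact worst-case loss from intervals, with no complexity assumption.

## 2. Related Work

We use the persuasion model of Kamenica and Gentzkow [15]. Babichenko, Talgam-Cohen, Xu and Zabarnyi [2] study a sender who knows only that the receiver's utility is monotone. They show that a random threshold has regret at most $1/e$, and they obtain a logarithmic ratio. Lemma 4.1 is essentially theirs. Their lower bounds concern an uninformed sender, whereas ours concern a fully informed one.

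For unrestricted utilities, Dughmi and Xu [7] prove that public persuasion has no constant-factor approximation and no additive approximation scheme, unless P = NP. Xu [19] finds tractable cases with few states, and Castiglioni, Celli and Gatti [3] relax the incentive constraints. We know of no earlier hardness result for receivers who all rank the states in the same way.

When only the posterior mean matters, intervals need not be optimal [12]. For a continuous prior, Chen, Lin, Tang and Tucker-Foltz [4] show that they lose at most a factor of two, and that this is tight. Theorem 5.1 shows that no constant suffices for nonlinear utilities. Its construction resembles the matching signals of quantile persuasion [16].

Our reduction adapts Feige's partition systems [8]. Hiding a planted solution behind distributions with matching moments is an idea of [11], and a logarithmic gap built from many scales appears in unique coverage [6]. Randomizing a proof so that all local answers are equally likely comes from [9, 10]. Section 7 combines this with low-degree testing [1, 13].

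## 3. Our Model

The possible waits are indexed in increasing order by $t\in\{1,\dots,T\}$. The common prior $\mu$ has full support and distribution function $F$. Customer $i\in\{1,\dots,N\}$ has a nonincreasing utility $u_i(t)$. All inputs are rational and written in binary.

A *scheme* is a random map from waits to finitely many public signals, given as a table. Equivalently, it is a finitely supported distribution over posteriors with mean $\mu$ [15]. Customer $i$ comes at posterior $\nu$ if and only if $E_\nu[u_i]\ge0$. The *value* of a scheme is the expected fraction of customers who come, and $\mathrm{OPT}$ is the largest value. We use the same terms for a random customer drawn independently of the signal.

The prior is *geometric with load $\rho$* if $\mu(t)\propto\rho^t$. This is the stationary law of the length of a finite M/M/1 queue. As in [5], the customers being persuaded do not affect the wait.

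Let $\theta$ be uniform on $(0,1]$, and generate the wait as $t(\theta)=\min\{t:F(t)\ge\theta\}$. An *interval scheme* partitions $(0,1]$ into intervals and reports the one containing $\theta$. Let $\mathrm{INT}$ be the supremum of the values of such schemes. A *threshold scheme* uses at most two intervals.

## 4. Relating Thresholds to Patience

The function $U_i(y)=\int_0^y u_i(t(\theta))\,d\theta$ is concave and vanishes at zero. It is therefore nonnegative exactly on an interval $[0,q_i]\subseteq[0,1]$. We call $q_i$ the *patience* of customer $i$. If $w$ is the distribution of patience, put

$$\mathrm{THR}(w)=\max_{y\in(0,1]} y\,w([y,1]),\qquad \mathrm{PRIV}(w)=E_{q\sim w}[q].$$

Privately telling each customer whether $\theta\le q_i$ achieves $\mathrm{PRIV}$.

**Lemma 4.1** (cf. [2])**.** *A threshold scheme of value at least $\mathrm{THR}$ can be computed in polynomial time. Moreover,*

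$$\mathrm{THR}\le\mathrm{INT}\le\mathrm{OPT}\le\mathrm{PRIV}\le \mathrm{THR}\cdot\min\Big\{H_N,\ 1+\ln\frac1{\mathrm{THR}}\Big\}\le \mathrm{THR}+\frac1e .$$

*If $\mathrm{THR}=0$, then $\mathrm{PRIV}=0$.*

*Proof.* The report "$\theta\le y$" brings every customer with $q_i\ge y$, and it suffices to try $y=q_1,\dots,q_N$.

Suppose a scheme brings customer $i$ on an event $A$ of probability $y$. Then $0\le E[u_i1_A]\le U_i(y)$, so $y\le q_i$. This gives $\mathrm{OPT}\le\mathrm{PRIV}$.

The $i$-th largest patience is at most $N\cdot\mathrm{THR}/i$, which gives the factor $H_N=\sum_{i\le N}1/i$. Also $\mathrm{PRIV}\le\int_0^1\min\{1,\mathrm{THR}/y\}\,dy$, which gives the other factor. Finally, $s\ln(1/s)\le1/e$ for all $s>0$. □

A *profile* is a finitely supported distribution on $(0,1]$ with rational atoms and weights. Its atoms are its *levels*. Given a rational $s\in(0,1)$, take a fine rational grid from $s$ to $1$, and set $w([y,1])=s/y$ at each grid point. Then

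$$\mathrm{THR}(w)=s,\qquad \mathrm{PRIV}(w)\to s\Big(1+\ln\frac1s\Big)\quad\text{as the mesh tends to }0. \tag{4.1}$$

## 5. The Loss from Interval Signalling Strategies

Customers are *non-crossing* if any two utilities are equal, or one is strictly larger at every wait.

**Theorem 5.1.** *For $N$ non-crossing customers, the supremum of $\mathrm{OPT}/\mathrm{INT}$ is $H_N$. Over all $N$, the supremum of $\mathrm{OPT}-\mathrm{INT}$ is $1/e$.*

*Proof.* Lemma 4.1 gives the upper bounds. For the lower bounds, fix a profile $w$ with levels $q_1>\dots>q_L$, set $q_{L+1}=0$, and take $0<\delta<1/2$. Use $L+1$ waits, with $F(L+1-i)=\delta q_i$ for $1\le i\le L$. Give a fraction $w(q_i)$ of the customers the utility

$$u_i(t)=1[t\le L+1-i]-\delta+\delta^2q_i .$$

These utilities are non-crossing.

For each $j\le L$, send with probability $q_j-q_{j+1}$ a signal whose posterior puts mass $\delta$ on $L+1-j$ and the rest on $L+1$. With the remaining probability, reveal that the wait is $L+1$. These posteriors average to $\mu$. A customer with utility $u_i$ strictly prefers to come on each signal $j\ge i$, and these signals have total probability $q_i$. Hence $\mathrm{OPT}\ge\mathrm{PRIV}(w)$.

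We bound $\mathrm{INT}$ even after raising all utilities by $\delta^2$. The patience associated with $u_i$ is then at most $q_i/(1-2\delta)$. Intervals inside $(0,\delta]$ contribute at most $\delta$, and intervals inside $(\delta,1]$ attract nobody. At most one interval remains. If its right endpoint is $y$, everyone it attracts has patience at least $y$. Thus

$$\mathrm{INT}\le\delta+\frac{\mathrm{THR}(w)}{1-2\delta}.$$

Let $\delta\to0$. The uniform profile on $\{1,1/2,\dots,1/N\}$ gives the ratio $H_N$. Taking $s\to1/e$ in (4.1) gives the difference $1/e$. □

Compton and Wang suggest regularizing the customers to restore monotone signals. Suppose a customer comes with probability $R(E_\nu[u_i])$, where $R$ is nondecreasing with limits $0$ and $1$. Multiply the utilities above by $K$. As $K\to\infty$, our scheme still earns at least $\mathrm{PRIV}(w)-o(1)$, while the bound on $\mathrm{INT}$ grows by at most $R(-K\delta^2)=o(1)$. So no fixed $R$ of this kind makes intervals optimal for all populations.

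## 6. Beating the Threshold for N Potential Customers

A *projection game* is a bipartite multigraph with edge set $\mathcal E$. Left vertices $x$ take labels in a set $\Lambda$. Each right vertex $v$ takes labels in a nonempty set $\Sigma_v$. Each edge $e=(x,v)$ carries a map $\pi_e:\Sigma_v\to\Lambda$.

A labelling $(g,f)$ *satisfies* $e$ if $\pi_e(f(v))=g(x)$. The *value* of the game is the largest fraction of edges satisfied by one labelling. The game is *evenly satisfiable* if there is a random labelling that always satisfies every edge and makes each $f(v)$ uniform on $\Sigma_v$.

We will turn each right label into a rare short wait. Even satisfiability lets the restaurant spend all of these waits without waste. If instead the game has small value, signals cannot tell apart customers of different patience.

Fix a profile $w$ and a rational $\eta\in(0,1/4]$. For each level $q$, put

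$$k_q=\Big\lceil\frac{1+2\eta}{\eta q}\Big\rceil,\qquad D=\max_q k_q .$$

Note that $1+2\eta\le\eta qk_q\le1+3\eta$.

**Lemma 6.1.** *Fix a rational $\rho>1$. From any projection game we can construct a geometric prior with load $\rho$, and a random customer with nonincreasing utility and patience distributed as $w$, such that:*

*(a) if the game is evenly satisfiable, then $\mathrm{OPT}\ge\mathrm{PRIV}(w)-4\eta$;*

*(b) if the game has value at most $\eta^7/D^6$, then $\mathrm{OPT}\le\mathrm{THR}(w)+6\eta$.*

*The customer can be sampled in time polynomial in $D$ and the sizes of the game, $w$ and $\eta$. All possible utilities lie in one linear space of dimension $O(|\mathcal E||\Lambda|D/\eta^2)$.*

*Proof.* Put $\tau=\eta^2/D$. Append to every label a symbol from a set of size $\lceil1/\tau\rceil$, and let the projections copy that symbol. This does not increase the value, and it preserves even satisfiability. It ensures that

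$$|\pi_e^{-1}(j)|\le\tau|\Sigma_v|\qquad\text{for all }e=(x,v)\text{ and }j\in\Lambda. \tag{6.1}$$

*The prior.* Number the pairs $(v,\ell)$, with $\ell\in\Sigma_v$, by $a=1,\dots,M$. Let $B$ be the least integer with $\rho^B\ge MD+1$. Take $T=(M+1)B$ waits, divided into consecutive blocks $I_1,\dots,I_{M+1}$ of length $B$. Then $\mu(I_{a+1})=\rho^B\mu(I_a)$. The first $M$ blocks have total mass

$$\mu_0\le\rho^{-B}\le\frac1{MD}.$$

*The customer.* Define a distribution $\mathcal D_q$ on $\{0,\eta\}^D$ as follows. With probability $1/(\eta k_q)$, put $\eta$ in a uniformly random set of $k_q$ coordinates and zero elsewhere. Otherwise take the zero vector. Each coordinate equals $\eta$ with probability $1/(\eta D)$, *whatever the level $q$*.

Draw $q\sim w$. Independently, let $x$ be the left endpoint of a uniformly random edge. Draw $D$ independent uniform edges $e_i=(x,v_i)$ at $x$. For each $j\in\Lambda$, independently draw $\xi^j\sim\mathcal D_q$. Define

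$$b(v,\ell)=\frac1{|\Sigma_v|}\sum_{i:\,v_i=v}\xi_i^{\pi_{e_i}(\ell)},\qquad |b|=\sum_{a=1}^M b_a .$$

The customer's utility is $-1$ on $I_{M+1}$, and

$$u(t)=\frac{q\,(b_a+\eta/M)}{(|b|+\eta)\,\mu(I_a)}-1\qquad\text{for }t\in I_a,\ a\le M .$$

Since $0\le b_a\le\eta D$, the numerators in two blocks differ by a factor of at most $MD+1\le\rho^B$. So $u$ is nonincreasing. For $y\ge\mu_0$ we have $\int_0^yu(t(\theta))\,d\theta=q-y$. Since $\mu_0\le1/D\le q$, the patience is exactly $q$.

The vector $b$ lies in the span of the indicators of the sets $\{v\}\times\pi_e^{-1}(j)$. This gives the dimension bound. The time bound follows from the construction.

*When the customer comes.* For a posterior $\nu$, let $z_a=\nu(I_a)/\mu(I_a)$ for $a\le M$, and let $\bar z$ be the average of these numbers. Under any scheme, $E[z_a]=1$. The customer comes if and only if

$$q\,(b\cdot z+\eta\bar z)\ge|b|+\eta . \tag{6.2}$$

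We can write

$$b\cdot z=\sum_{j\in\Lambda}\sum_{i=1}^D\xi_i^jZ_i(j),\qquad Z_i(j)=\frac1{|\Sigma_{v_i}|}\sum_{\ell\in\pi_{e_i}^{-1}(j)}z(v_i,\ell).$$

Fix $q$, and consider any sum $Y=\sum_{j,i}\xi_i^jc_{ij}$ with fixed coefficients $c_{ij}\in[0,\tau]$. The contributions of different $j$ are independent and lie in $[0,\eta D\tau]=[0,\eta^3]$. Hence $\operatorname{Var}Y\le\eta^3E[Y]$, and Chebyshev's inequality gives

$$\Pr\big[\,|Y-E[Y]|>\eta\,\big]\le\eta\,E[Y]. \tag{6.3}$$

By (6.1), this applies to $b\cdot z$ when $z\equiv1$. So $|b|\in[1-\eta,1+\eta]$ except with probability $\eta$.

*Proof of (a).* Draw the random satisfying labelling $(g,f)$, and set $z(v,\ell)=|\Sigma_v|\,1[f(v)=\ell]$. Give each $t\in I_a$, for $a\le M$, posterior mass $z_a\mu(t)$. This uses mass at most $M\mu_0\le1$. Spread the remainder over $I_{M+1}$ in proportion to $\mu$. Since $E[z_a]=1$, these posteriors form a scheme.

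Every edge is satisfied, so $Z_i(j)=1[j=g(x)]$. Therefore $b\cdot z=\sum_i\xi_i^{g(x)}$. Given $q$, this equals $\eta k_q$ with probability $1/(\eta k_q)\ge q-3\eta$. In that event the left side of (6.2) is at least $1+2\eta$, so the customer comes unless $|b|>1+\eta$. The value is at least $\mathrm{PRIV}(w)-4\eta$.

*Proof of (b).* Fix any scheme. Let $\mathcal H$ consist of the signal and the edges $e_1,\dots,e_D$. It is independent of $q$, and it determines every $Z_i(j)$. Call $(i,j)$ *heavy* if $Z_i(j)>\tau$, and *light* otherwise. A *collision* occurs if $(i,j)$ and $(i',j)$ are both heavy for some $j$ and some $i\ne i'$.

We first show that collisions are rare. For a fixed signal, label each $v$ by drawing $\ell$ with probability proportional to $z(v,\ell)$, or arbitrarily if these numbers all vanish. Label each $x$ by choosing a uniform edge at $x$, drawing a fresh label for its right endpoint in the same way, and projecting it.

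Let $p_i$ be the law of the label projected along $e_i$, and put $m_i=\sum_jZ_i(j)$. Thus $p_i(j)=Z_i(j)/m_i$ when $m_i>0$. For $i\ne i'$, our labelling satisfies an expected fraction $E\sum_jp_i(j)p_{i'}(j)$ of the edges. This is at most $\eta^7/D^6$.

Averaging over signals gives $E[m_i]=1$. So all $m_i$ are at most $D/\eta$, except with probability $\eta$. When they are, a collision between $i$ and $i'$ forces

$$\sum_jp_i(j)p_{i'}(j)\ge(\tau\eta/D)^2=\eta^6/D^4 .$$

By Markov's inequality and a union bound over pairs,

$$\Pr[\text{collision}]\le\eta+D^2\cdot\frac{\eta^7/D^6}{\eta^6/D^4}=2\eta .$$

Split $b\cdot z=Y_{\rm heavy}+Y_{\rm light}$, and let

$$\lambda=E[Y_{\rm light}\mid\mathcal H,q]=\frac1D\sum_{(i,j)\text{ light}}Z_i(j).$$

This depends only on $\mathcal H$, and $E[\lambda]\le E[b\cdot z]=1$. By (6.3), $Y_{\rm light}\le\lambda+\eta$ except with probability $\eta$. Define

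$$W=1[\text{no collision}]\,\big(Y_{\rm heavy}+\lambda+\eta+\eta\bar z\big).$$

Then $E[W]\le1+2\eta$.

The key point is that *$W$ is independent of $q$*. Given $\mathcal H$ with no collision, $Y_{\rm heavy}$ uses at most one coordinate of each $\xi^j$. These coordinates are independent, and their laws do not depend on $q$.

Outside events of total probability $4\eta$, there is no collision, $Y_{\rm light}\le\lambda+\eta$, and $|b|\ge1-\eta$. In that case (6.2) implies $qW\ge1$. Since $\Pr[qy\ge1]\le\mathrm{THR}(w)\,y$ for every $y\ge0$, independence bounds the value of the scheme by

$$4\eta+\Pr[qW\ge1]\le4\eta+\mathrm{THR}(w)\,E[W]\le\mathrm{THR}(w)+6\eta .\qquad\square$$

We use the following gap problem [9]. There is a constant $\psi<1$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring colours at most a $\psi$ fraction of the edges properly. Call these *yes* and *no* graphs.

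**Theorem 6.2.** *Fix a rational $\rho>1$, a profile $w$, and $\varepsilon>0$ with $2\varepsilon<\mathrm{PRIV}(w)-\mathrm{THR}(w)$. Consider instances with a geometric prior of load $\rho$, nonincreasing utilities, and patience distribution exactly $w$. It is NP-hard to distinguish $\mathrm{OPT}\ge\mathrm{PRIV}(w)-\varepsilon$ from $\mathrm{OPT}\le\mathrm{THR}(w)+\varepsilon$.*

*Proof.* Given a graph $G$, take its vertices as left vertices, with three colours as labels. Take its edges as right vertices, with the six proper colourings of the endpoints as labels. Join each edge to its endpoints by the natural projections.

For a no graph, this game has value at most $(1+\psi)/2$. By the parallel repetition theorem [17], its $r$-fold product has value $2^{-\Omega(r)}$. For a yes graph, take a proper colouring and permute its colours uniformly and independently in each coordinate. This shows that the product is evenly satisfiable.

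Fix a rational $\eta\le\varepsilon/6$, choose a constant $r$ that makes the no value at most $\eta^7/D^6$, and apply Lemma 6.1. The left degree and the alphabet sizes are constant. So the customer is determined by a uniform left vertex and a further random choice from a fixed finite distribution with rational probabilities. Listing all outcomes with the right multiplicities gives polynomially many customers, with patience distribution exactly $w$. There are $O(M\log M)$ waits, and all numbers have polynomial length. □

**Corollary 6.3.** *Fix a rational $\rho>1$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always finds a scheme of value at least $\mathrm{OPT}-1/e+\varepsilon$, even for geometric priors of load $\rho$.*

*Proof.* By (4.1), $\mathrm{PRIV}(w)-\mathrm{THR}(w)$ can be arbitrarily close to $1/e$. The value of a given scheme is computable in polynomial time. So the algorithm would solve the problem of Theorem 6.2, taken with error $\varepsilon/4$. □

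Taking other values of $s$ in (4.1) shows in the same way that the whole curve $s\mapsto s(1+\ln(1/s))$ in Lemma 4.1 is optimal.

## 7. Obtaining the Logarithmic Factor

To prove a gap of order $\log N$, we need evenly satisfiable games whose no value is polynomially small in the number of edges. Large right alphabets are acceptable, because the dimension bound in Lemma 6.1 does not involve them.

We use two published results.

*Expander walks* [14]. Fix $\psi<1$. On any finite set, one can construct in polynomial time a regular graph of constant degree with the following property. For any subsets $A_1,\dots,A_r$ of density at most $\psi$, a uniformly random walk $(e_1,\dots,e_r)$ has $e_i\in A_i$ for all $i$ with probability $2^{-\Omega(r)}$.

*The line-point test* [13, Theorem 1.5]. There is a constant $\tau_0>0$ such that the following holds for $(d/p)^{\tau_0}<\delta<1/2$. Let $g:\mathbb F_p^k\to\mathbb F_p$, and assign to each line a univariate polynomial of degree at most $d$. Suppose that, at a random point of a random line, the line's polynomial agrees with $g$ with probability at least $2\delta$. Then some polynomial of degree at most $d$ agrees with $g$ on at least a $\delta$ fraction of $\mathbb F_p^k$.

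**Lemma 7.1.** *For every $\beta\in(0,1)$ there is $\kappa>0$ such that, for large $n$, a 5-regular graph $G$ on $n$ vertices can be mapped in time $2^{O(n^\beta)}$ to a projection game with $|\mathcal E|,|\Lambda|\le n^{O(1)}$. Yes graphs give evenly satisfiable games. No graphs give games of value at most $n^{-\kappa}$.*

*Proof.* Take a prime $p\in[n^{\beta/2},2n^{\beta/2}]$, and write $\mathbb F=\mathbb F_p$. Let $r=\lceil\log_2n\rceil$, and choose $H\subset\mathbb F$ of size $h=\lceil\sqrt p\,\rceil$. Fix a constant $m$ with $h^m\ge rn$, and put $d=mh+4r=O(\sqrt p)$.

Regard $\mathbb F^m$ as the subspace of $\mathbb F^{m+2}$ on which the last two coordinates vanish. Identify the vertices of $r$ disjoint copies of $G$ with a set $S\subseteq H^m$. In this proof, $s$ and $t$ are field variables.

*The game.* The left vertices are the points of $\mathbb F^{m+2}$, and $\Lambda=\mathbb F$. A right vertex is a triple $v=(\omega,y,y')$. Here $\omega=(e_1,\dots,e_r)$ is an expander walk on the edge set of $G$, and $y,y'\in\mathbb F^{m+2}$ are linearly independent modulo $\mathbb F^m$.

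Let $a_{2i-1},a_{2i}\in S$ be the endpoints of $e_i$ in the $i$-th copy. Let $\gamma:\mathbb F\to\mathbb F^m$ be the curve of degree less than $2r$ with $\gamma(k)=a_k$ for $1\le k\le2r$. Define

$$\Pi(s)=\prod_{k=1}^{2r}(s-k),\qquad \Gamma(s,t)=\gamma(s)+\Pi(s)(y+ty').$$

The labels of $v$ are the bivariate polynomials $P\circ\Gamma$, where $\deg P\le d$ and, for every $i$, the values $P(a_{2i-1})$ and $P(a_{2i})$ are distinct elements of $\{1,2,3\}$. For each $(s,t)$ with $\Pi(s)\neq0$, join $v$ to the point $\Gamma(s,t)$. The projection on this edge is evaluation at $(s,t)$.

There are $n^{O(1)}$ edges. Labels have degree at most $d(2r+1)$. Hence there are $2^{O(p\log^3n)}$ candidates, and each can be tested by linear algebra. This gives the time bound.

*Yes graphs.* Colour each copy by an independent uniform permutation of one proper colouring. Choose $P$ uniformly among the polynomials of degree at most $d$ that extend this colouring of $S$. Label each point $x$ by $P(x)$, and each $v$ by $P\circ\Gamma$. This satisfies every edge.

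To prove uniformity, fix $v$ and consider the linear spaces

$$K=\{P\circ\Gamma:\ P(a_k)=0\text{ for all }k\},\qquad K'=\{P\circ\Gamma:\ P|_S=0\},$$

where $\deg P\le d$. The set $\Sigma_v$ is a disjoint union of $6^r$ cosets of $K$, one for each proper pattern of colours on $a_1,\dots,a_{2r}$. Our pattern is uniform. Given the colouring of $S$, our label is uniform on a coset of $K'$. So it suffices to show that $K'=K$.

Fix $a\in S\setminus\{a_1,\dots,a_{2r}\}$. Since $p>2r$, some linear form $\phi$ on $\mathbb F^m$ has $\phi(a-a_k)\ne0$ for all $k$. Write each $X\in\mathbb F^{m+2}$ uniquely as $X_0+\zeta y+\zeta'y'$ with $X_0\in\mathbb F^m$. Both $X_0$ and $\zeta$ are linear in $X$. The resultant

$$J_a(X)=\operatorname{Res}_\alpha\big(\Pi(\alpha)-\zeta,\ \phi(X_0)-\phi(\gamma(\alpha))\big)$$

has degree at most $4r$ in $X$. At $X=\Gamma(s,t)$, its two arguments share the root $\alpha=s$. Thus $J_a\circ\Gamma$ is the zero polynomial. At $X=a$, its value is $\prod_k\phi(a-a_k)\ne0$.

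Multiply $J_a/J_a(a)$ by the Lagrange polynomial of $a$ on $H^m$. The product $R_a$ has degree at most $d$ and satisfies $R_a\circ\Gamma=0$. It equals $1$ at $a$ and vanishes on the rest of $S$. If $P$ vanishes at every $a_k$, then $P-\sum_aP(a)R_a$ vanishes on $S$ and has the same composition with $\Gamma$. Hence $K'=K$.

*No graphs.* Fix a labelling $(g,f)$. Let $\delta=p^{-\kappa_0}$, for a small constant $\kappa_0>0$. Build a list $\mathcal L$ of polynomials of degree at most $d$ greedily. Call a point *covered* if some listed polynomial agrees with $g$ there. Add a polynomial whenever it would cover at least a $\delta/2$ fraction of new points. The process stops with $|\mathcal L|\le2/\delta$.

Let $g'$ equal $X_1^{d+1}$ at covered points and $g$ elsewhere. Every polynomial of degree at most $d$ agrees with $g'$ on a fraction less than $\delta/2+(d+1)/p<\delta$. So $g'$ passes the line-point test with probability less than $2\delta$, for every assignment of polynomials to lines.

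Fix $\omega$ and $s$ with $\Pi(s)\ne0$. If $(y,y')$ is uniform subject only to $y'\ne0$, then $t\mapsto\Gamma(s,t)$ is a uniformly random parametrized line. At least half of these pairs define right vertices. For each of them, $f(v)(s,\cdot)$ has degree at most $d$, so it does no better in the test than the best polynomial for its line. Hence at most a $4\delta$ fraction of the edges are satisfied at uncovered points.

An edge satisfied at a covered point has $f(v)(s,t)=P(\Gamma(s,t))$ for some $P\in\mathcal L$. Fix $P$. If $f(v)\ne P\circ\Gamma$, this equality holds for at most a fraction $d(2r+1)/(p-2r)$ of the edges at $v$, by the Schwartz–Zippel lemma. If $f(v)=P\circ\Gamma$, then $P$ properly colours $e_i$ in copy $i$ for every $i$. As $G$ is a no graph, this holds for a $2^{-\Omega(r)}$ fraction of the walks. The value of the game is therefore at most

$$4\delta+\frac2\delta\Big(\frac{d(2r+1)}{p-2r}+2^{-\Omega(r)}\Big).$$

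This is $n^{-\Omega(1)}$ when $\kappa_0$ is small enough. □

Randomized ETH asserts that 3SAT on $n_0$ variables has no bounded-error algorithm running in time $2^{o(n_0)}$.

**Theorem 7.2.** *Assume randomized ETH, and fix a rational $\rho>1$. There is $c>0$ such that no polynomial-time algorithm finds a scheme of value at least $\mathrm{OPT}/(c\ln N)$ on all instances with sufficiently many customers, nonincreasing utilities, and a geometric prior of load $\rho$.*

*Proof.* Reduce 3SAT to the colouring problem on $n\le n_0^C$ vertices. Apply Lemma 7.1 with $\beta<1/C$. Let

$$L=\lfloor(\kappa/19)\log_2n\rfloor,\qquad\eta=2^{-L}.$$

Let $w$ give level $2^{-l}$ probability $2^l/(2^L-1)$, for $0\le l<L$. Then $\mathrm{PRIV}(w)\ge L\eta$ and $\mathrm{THR}(w)\le4\eta$. Also $D\le\eta^{-2}$, so $n^{-\kappa}\le\eta^{19}\le\eta^7/D^6$.

Lemma 6.1 now gives a random customer whose utility lies in a space of dimension $\Delta=n^{O(1)}$. The utilities attracted by a given posterior form a homogeneous halfspace in this space. These sets have VC dimension at most $\Delta$.

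Sample $N=n^{O(1)}$ customers, with $N\ge n$ and $N$ at least a large constant times $\Delta/\eta^2$. By uniform convergence [18, Theorem 6.8], with probability at least $0.9$, attendance at every posterior changes by at most $\eta$. So does the value of every scheme.

The sampled instance then has $\mathrm{OPT}\ge(L-5)\eta$ for a yes graph, and $\mathrm{OPT}\le11\eta$ for a no graph. Since $\ln N=O(L)$, the algorithm separates these cases if $c$ is small. The total time is $2^{O(n^\beta)}=2^{o(n_0)}$, a contradiction. □

The number of waits in these instances may be superpolynomial in $N$.

## 8. Optimizing When Short Waits Are Not Too Rare

Identify a posterior with its distribution function $G$. A payoff $V(G)\ge0$ is *monotone* if $G\le G'$ pointwise implies $V(G)\le V(G')$. The fraction of customers who come is monotone. So is the attendance of the regularized customers of Section 5.

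**Lemma 8.1.** *Suppose weights $y_s\ge0$ and distribution functions $G_s$ satisfy $\sum_sy_sG_s\le F$. Then we can efficiently construct a scheme of value at least $\sum_sy_sV(G_s)$ for every monotone $V$.*

*Proof.* Starting from zero, cut consecutive pieces of $(0,1]$ of lengths $y_s(G_s(t)-G_s(t-1))$, in increasing order of $t$. Send signal $s$ when $\theta$ lies in a piece $(t,s)$. Send one extra signal on the remainder.

The pieces with first index at most $t$ end at $\sum_sy_sG_s(t)\le F(t)$. So the true wait on them is at most $t$. Thus signal $s$ has probability $y_s$, and its posterior distribution function is at least $G_s$. □

**Theorem 8.2.** *Let $\delta=\mu(1)$, let $\varepsilon\in(0,1)$ be rational, and let $V$ be a monotone payoff given by an evaluation oracle. We can find a scheme of value at least $\mathrm{OPT}/(1+4\varepsilon)$ in time polynomial in the input size and $(2/(\varepsilon\delta))^{1/\varepsilon}$. In particular, geometric priors with $\rho\le1$ admit a polynomial-time approximation scheme.*

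*Proof.* Group the waits by the value of $\lfloor\log_{1+\varepsilon}(F(t)/\delta)\rfloor$. Let $t^+$ be the last wait in the group of $t$, so that $F(t^+)\le(1+\varepsilon)F(t)$. Put $K=\lceil\log_{1+\varepsilon}(1/(\varepsilon\delta))\rceil$. There are at most $K+1$ groups.

A *staircase* is a distribution function that is constant on each group and takes values in $\{(1+\varepsilon)^{-k}:0\le k\le K\}$. There are at most $4^{K+1}=(2/(\varepsilon\delta))^{O(1/\varepsilon)}$ staircases. Solve the following linear program over them:

$$\text{maximize}\ \sum_Gy_GV(G)\qquad\text{subject to}\quad\sum_Gy_GG\le F,\quad y\ge0 .$$

Then apply Lemma 8.1.

To bound the value of the program, take any scheme, with probabilities $y_s$ and posteriors $G_s$. Let $\hat G_s(t)$ be the smallest allowed value that is at least $G_s(t^+)$. Then $\hat G_s$ is a staircase, $\hat G_s\ge G_s$, and $\hat G_s(t)\le(1+\varepsilon)G_s(t^+)+\varepsilon\delta$. Therefore

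$$\sum_sy_s\hat G_s(t)\le(1+\varepsilon)F(t^+)+\varepsilon\delta\le(1+4\varepsilon)F(t).$$

So the weights $y_s/(1+4\varepsilon)$ are feasible, and monotonicity gives the guarantee. When $\rho\le1$, we have $\delta\ge1/T$. □

The resulting scheme meets the customers' incentive constraints exactly.

## 9. Conclusion and Applications

Interval reports can be far from optimal, and under the non-crossing condition a linear program recovers the loss. Without that condition, the answer depends on how busy the restaurant is. For geometric priors with load at most one, the optimum can be approximated arbitrarily well. For any fixed rational load above one, a single threshold already has the best worst-case additive guarantee available in polynomial time, unless P = NP.

A platform that shows a simple range therefore need not be overlooking an algorithm with a better worst-case guarantee. This conclusion has limits. The hard instances use exponentially rare short waits and correspondingly large utilities, and Theorem 8.2 shows that some such rarity is necessary. We have not determined the best constant in front of $\ln N$, or whether the $\Omega(\log N)$ bound follows from P $\neq$ NP alone.
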